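\documentclass[letterpaper,11pt,reqno,oneside]{amsart}
\usepackage[totalheight=9.4in,totalwidth=6.2in,centering]{geometry}
\usepackage{mathtools,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\A}{\mathsf A}
\newcommand{\bq}{\mathbf q}
\newcommand{\bp}{\mathbf p}
\newcommand{\ba}{\mathbf a}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Tracy--Widom formula for half-flat growth]{First passage of non-intersecting Brownian paths and a Tracy--Widom formula for half-flat growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_\alpha$ be the distribution function of the maximum over $(-\infty,\alpha]$ of the Airy$_2$ process minus a parabola. This is the one-point law of half-flat KPZ growth, and it is known to interpolate between the GUE and GOE Tracy--Widom distributions. We prove a Tracy--Widom formula for $F_\alpha$, for every real $\alpha$, in terms of the unique solution with prescribed Airy asymptotics of two coupled Painlev\'e II equations. The same solution governs the determinant defining the Airy$_{1\to\mathrm{BM}}$ marginals, and a larger system of ordinary differential equations determines the law of the maximum over any finite union of compact intervals. The formula for $F_\alpha$ comes from writing it as a Fredholm determinant on the time axis with an integrable kernel. We find such a kernel also for the restricted maximum of $N$ non-intersecting Brownian bridges. For non-intersecting Brownian motions with a common drift towards a barrier, we show that the first passage time is distributed as the smallest eigenvalue of an inverse Gaussian random matrix.
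\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Model and motivation}

Let $B_1(t)<\dots<B_N(t)$ be $N$ Brownian bridges on $[0,1]$, pinned at the origin at both ends and conditioned not to meet in between. Their \emph{restricted maximum} is
\[\mathcal M_N(p)=\max_{0\le t\le p}B_N(t).\]
Both extreme values of $p$ lead to classical random matrices. Nguyen and Remenik \cite{NR} identified $4\mathcal M_N(1)^2$ with the top eigenvalue of a Laguerre Orthogonal Ensemble; see \cite{FW,Rah} for extensions. Yalanda and Zalduendo \cite{YZ} identified the limit of $\mathcal M_N(p)/\sqrt{2p}$ as $p\to0$ with the top eigenvalue of an antisymmetric Gaussian matrix; see also \cite{BFPSW}.

As $N\to\infty$ the top path near $t=1/2$ converges, after rescaling, to $\mathcal A_2(t)-t^2$, where $\mathcal A_2$ is the Airy$_2$ process. The restricted maxima of the limit have distribution functions
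\[F_J(r)=\PP\Big(\sup_{t\in J}\big(\mathcal A_2(t)-t^2\big)\le r\Big),\qquad F_\alpha=F_{(-\infty,\alpha]}.\]
For closed $J$, this is the one-point law of the Kardar--Parisi--Zhang (KPZ) fixed point started from the profile which equals $0$ on $J$ and $-\infty$ elsewhere \cite{MQR}. One has $F_{\{0\}}=F_{\rm GUE}$ and $F_\RR(r)=F_{\rm GOE}(4^{1/3}r)$ \cite{Joh}. These two laws are given by the formulas of Tracy and Widom \cite{TW94,TW96},
\begin{equation}\label{eq:TW}
F_{\rm GUE}(r)=e^{-\int_r^\infty(x-r)q(x)^2dx},\qquad F_{\rm GOE}(r)^2=F_{\rm GUE}(r)\,e^{-\int_r^\infty q(x)dx},
\end{equation}
where $q$ solves the Painlev\'e II equation $q''=rq+2q^3$ with $q\sim\Ai$ at $+\infty$. Quastel and Remenik \cite{QR13} showed that $F_\alpha(r)=\PP(\mathcal A_{2\to1}(\alpha)\le r+\min\{\alpha,0\}^2)$, where $\mathcal A_{2\to1}$ is the process of \cite{BFS08} which describes growth from \emph{half-flat} initial data.

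The KPZ class has six classical types of initial data: curved, flat, stationary, and the three crossovers between them. Four of the six one-point laws have Painlev\'e formulas. They are the two in \eqref{eq:TW}, the stationary law \cite{BR}, and the curved to stationary crossover \cite{BR,Baik}. To our knowledge, no description by ordinary differential equations has been given for the other two, Airy$_{2\to1}$ and Airy$_{1\to\rm BM}$.

What is available for $F_\alpha$ is a Fredholm determinant in the height variable \cite{BFS08,QR13,BZ} and the Kadomtsev--Petviashvili (KP) equation \cite{QR22}. The latter holds for general deterministic initial data, and it has recently been used to characterize the one-point laws \cite{QRo}. For curved and flat data, symmetry reduces KP to Painlev\'e II. For half-flat data, scaling only reduces it to a partial differential equation in $(\alpha,r)$. The Painlev\'e II formula for the joint law of the unrestricted maximum and its location \cite{BLS} does not give $F_\alpha$ either. The aim of this paper is to find the missing formulas.

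\subsection{Main results}

Fix $\alpha\in\RR$ and consider the coupled Painlev\'e II equations
\begin{equation}\label{eq:cP2}
\begin{aligned}
u''&=\big(r+u^2+2v^2+(v-\alpha)^2\big)u,\\
v''&=4rv+8v^3+(6v-2\alpha)u^2,
\end{aligned}
\end{equation}
with the boundary conditions (here $\sgn0=0$)
\begin{equation}\label{eq:bc}
\lim_{r\to\infty}\frac{u(r)}{\Ai(r+\alpha^2)}=1,\qquad
\lim_{r\to\infty}\frac{v(r)}{2^{-1/3}\Ai(4^{1/3}r)}=\frac{1+\sgn\alpha}2.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\alpha\in\RR$ the problem \eqref{eq:cP2}--\eqref{eq:bc} has a unique solution. It is real and smooth on all of $\RR$, and for every $r\in\RR$,
\begin{equation}\label{eq:main}
F_\alpha(r)=\exp\Big(-\int_r^\infty v(x)\,dx-\int_r^\infty(x-r)\big(u(x)^2+2v(x)^2\big)dx\Big).
\end{equation}
\end{theorem}

Both formulas in \eqref{eq:TW} are visible here. If $u=0$ then $v(r)=2^{-1/3}q(4^{1/3}r)$ solves \eqref{eq:cP2}, and the right hand side of \eqref{eq:main} equals $F_{\rm GOE}(4^{1/3}r)$. If $\alpha\to-\infty$ with $s=r+\alpha^2$ fixed, then formally $v\approx-u^2/(2\alpha)$ and the first equation becomes $u''=su+2u^3$. These are only consistency checks, and we do not use them.

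The system \eqref{eq:cP2} is Hamiltonian, and the quartic part of its potential is proportional to $u^4+6u^2v^2+8v^4$. Non-autonomous versions of such integrable quartic systems were studied in \cite{Hone}. A different coupled Painlev\'e II system occurs for the Airy point process and for critical unitary ensembles \cite{CD,XD}.

For the second result we need some notation. Let
\begin{equation}\label{eq:A}
\A_t(x)=e^{\frac23t^3+tx}\Ai(x+t^2),\qquad\text{so that}\qquad\partial_t\A_t=\A_t''=2t\A_t'+x\A_t.
\end{equation}
By \cite[Thm.~1 and (1.7)]{QR13}, after a shift, a transposition and a conjugation by $e^{\alpha x}$,
\begin{equation}\label{eq:QR}
F_\alpha(r)=\det(I-K_\alpha)_{L^2(r,\infty)},\quad
K_\alpha(x,y)=\int_0^\infty\!\A_\alpha(x+z)\big[\A_{-\alpha}(y+z)+\A_{-\alpha}(y-z)\big]dz.
\end{equation}
The Airy$_{1\to\rm BM}$ process describes initial data which are flat on one side and Brownian on the other. It is the case $M=1$, $\kappa=0$ of the transition process of \cite{BFS09}, whose kernel is a rank one perturbation of the Airy$_{2\to1}$ kernel. Up to a deterministic shift, its marginals are given by the Fredholm series
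\begin{equation}\label{eq:BM}
F^{\rm BM}_\alpha(r)=\det\big(I-K_\alpha-h_\alpha\otimes\A_{-\alpha}\big)_{L^2(r,\infty)},\qquad h_\alpha(x)=1-2\int_x^\infty\A_\alpha(y)\,dy,
\end{equation}
where $(f\otimes g)(x,y)=f(x)g(y)$. We take \eqref{eq:BM} as the definition.

\begin{theorem}\label{thm:BM}
Let $\alpha\in\RR$ and let $u,v$ be as in Theorem \ref{thm:main}. Then $F^{\rm BM}_\alpha=\omega F_\alpha$, where $(\omega,\gamma)$ is the unique solution of the linear system
\[\omega'=u\gamma,\qquad\gamma'=2u\omega-(\alpha+3v)\gamma\]
with $\omega(r)\to1$ and $e^{\frac23\alpha^3+\alpha r}\gamma(r)\to1$ as $r\to\infty$.
\end{theorem}

Now let $J=[a_1,a_2]\cup\dots\cup[a_{m-1},a_m]$, with $m$ even and $a_1<\dots<a_m$ real, and put $\ba=\operatorname{diag}(a_1,\dots,a_m)$. Consider the following system for a scalar $\sigma(r)$, a row vector $\bq(r)$ and a column vector $\bp(r)$ of length $m$, and an $m\times m$ matrix $\Gamma(r)$:
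\begin{equation}\label{eq:sysJ}
\begin{aligned}
\sigma'''+6\sigma'^2-4r\sigma'-4\sigma&=8\bq\ba\bp-3(\bq'\bp-\bq\bp'),\\
\bq'''+(3\sigma'-r)\bq'+\tfrac32(\sigma''+\bq\bp)\bq&=2(\bq''+2\sigma'\bq)\ba+\bq\Gamma,\\
\bp'''+(3\sigma'-r)\bp'+\tfrac32(\sigma''-\bq\bp)\bp&=-2\ba(\bp''+2\sigma'\bp)+(3I-\Gamma)\bp,\\
\Gamma'&=2[\bp\bq,\ba].
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:J}
For every such $J$, the system \eqref{eq:sysJ} has a unique solution with the behavior at $+\infty$ specified in \eqref{eq:bcJ} below, in terms of Gaussian integrals of Airy functions. This solution is smooth on $\RR$, and $F_J(r)=\exp(-\int_r^\infty\sigma(x)\,dx)$.
\end{theorem}

Differential equations for finite sets $J$ go back to \cite{TW03}. We do not study the behavior of any of these solutions as $r\to-\infty$.

\subsection{Matrix model for the first passage time}

The idea behind Theorem \ref{thm:main} is to read the result of \cite{YZ} in the time direction. By Brownian scaling, it says that the first time at which $N$ non-intersecting Brownian motions reach a given level is distributed as the first point of a Coulomb gas. It turns out that this remains true in the presence of a drift towards the level.

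Let $\mathsf H(t)$ be an $N\times N$ Hermitian Brownian motion started at $0$, normalized so that the density of $\mathsf H(t)$ is proportional to $e^{-\tr H^2/2t}$.

\begin{theorem}\label{thm:GIG}
Let $A$ be a positive definite $N\times N$ Hermitian matrix and let $\nu>0$. Let $\tau$ be the first time at which $A-\nu tI-\mathsf H(t)$ is not positive definite. Then $\tau$ is distributed as the smallest eigenvalue of a random positive definite Hermitian matrix $Z$ with density proportional to
\begin{equation}\label{eq:GIG}
(\det Z)^{-N-1/2}\exp\big(-\tfrac12\tr(A^2Z^{-1}+\nu^2Z)\big).
\end{equation}
\end{theorem}

For $N=1$ this is the classical inverse Gaussian law of a Brownian hitting time. In general \eqref{eq:GIG} is a complex matrix generalized inverse Gaussian law (see \cite{LW}), and for scalar $A$ it is the singularly perturbed Laguerre ensemble of \cite{CI}.

The bridge problem corresponds to $\nu<0$, where Theorem \ref{thm:GIG} does not apply. What survives for every $\nu$ is a Fredholm determinant on the time axis whose kernel has Christoffel--Darboux form, that is, which is integrable in the sense of \cite{IIKS}. We prove this in Section \ref{sec:det}, both for finite $N$ and for $F_\alpha$. In Section \ref{sec:main} we combine it with the resolvent method of \cite{TW94} to prove Theorems \ref{thm:main} and \ref{thm:BM}. Theorem \ref{thm:J} is proved in Section \ref{sec:J}.

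\section{Fredholm determinant formulas in the time variable}\label{sec:det}

Let $\ell(t)=b-\nu t$ with $b,\nu\in\RR$. A standard Brownian motion started at $z<b$ hits this line at a time with (possibly defective) density
\[\pi_z(t)=\frac{b-z}{\sqrt{2\pi t^3}}\,e^{-(\ell(t)-z)^2/2t}.\]
Define the space-time Hermite polynomials by $\sum_k\lambda^k\mathcal H_k(y,t)/k!=e^{\lambda y-\lambda^2t/2}$. They are monic in $y$ and satisfy $\mathcal H_{k+1}=y\mathcal H_k-kt\mathcal H_{k-1}$. Write $\Delta(z)=\prod_{i<j}(z_j-z_i)$.

\begin{lem}\label{lem:KM}
Let $M$ be Hermitian with eigenvalues $z_1<\dots<z_N<b$, and let $\tau$ be the first time at which the top eigenvalue of $M+\mathsf H(t)$ equals $\ell(t)$. Then
\begin{equation}\label{eq:KM}
\PP(\tau>T)=\frac1{\Delta(z)}\det\Big[z_i^k-\int_0^T\pi_{z_i}(t)\mathcal H_k(\ell(t),t)\,dt\Big]_{1\le i\le N,\ 0\le k<N}.
\end{equation}
If $\nu>0$, the $(i,k)$ entry equals $\int_T^\infty\pi_{z_i}(t)\mathcal H_k(\ell(t),t)\,dt$.
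\end{lem}

\begin{proof}
The eigenvalue process is the Doob transform by $\Delta$ of $N$ independent Brownian motions killed when they collide. Let $p_T^\ell$ be the transition density of one Brownian motion $W$ killed at its hitting time $\varsigma$ of the line. The Karlin--McGregor formula gives
\[\PP(\tau>T)=\frac1{\Delta(z)}\int_{y_1<\dots<y_N}\det[p^\ell_T(z_i,y_j)]\,\Delta(y)\,dy.\]
Since $\Delta(y)=\det[\mathcal H_k(y_j,T)]$, Andr\'eief's identity turns the integral into the determinant of the numbers $\mathbb E_{z_i}(\mathcal H_k(W_T,T);\varsigma>T)$. Optional stopping for the martingale $\mathcal H_k(W_t,t)$ identifies these with the entries in \eqref{eq:KM}. If $\nu>0$ then $\varsigma$ has an exponential tail, so by Cauchy--Schwarz they tend to $0$ as $T\to\infty$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GIG}]
Suppose first that $A$ has simple spectrum, and apply the lemma with $M=-A$ and $b=0$. The polynomial $\mathcal H_k(-\nu t,t)$ has degree exactly $k$ in $t$. A second use of Andr\'eief's identity therefore gives
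\begin{equation}\label{eq:gas}
\PP(\tau>T)=c\int_{T<t_1<\dots<t_N}\Delta(t)\det\big[e^{-z_i^2/2t_j}\big]\prod_jt_j^{-3/2}e^{-\nu^2t_j/2}\,dt,
\end{equation}
with $c$ independent of $T$. On the other hand, by the Harish-Chandra--Itzykson--Zuber formula, the eigenvalues of $Z$ have density proportional to
\[\Delta(t)^2\,\frac{\det[e^{-z_i^2/2t_j}]}{\Delta(-1/t)}\prod_jt_j^{-N-1/2}e^{-\nu^2t_j/2}.\]
As $\Delta(-1/t)=\Delta(t)\prod_jt_j^{1-N}$, this is the integrand in \eqref{eq:gas}. Letting $T\to0$ shows that $c$ is the normalizing constant. A general $A$ can be approximated from above and below by matrices with simple spectrum. Since $\tau$ is monotone in $A$ and the law \eqref{eq:GIG} is continuous in $A$, the result follows.
\end{proof}

Let $\varphi_n$ denote the Hermite functions, normalized in $L^2(\RR)$.

\begin{prop}\label{prop:finite}
Let $M=0$, $b>0$ and $\nu\in\RR$, with $\tau$ as in Lemma \ref{lem:KM}. Put $\zeta(\theta)=(be^{-\theta}-\nu e^\theta)/\sqrt2$, and set $\psi_N(\theta)=e^{-\theta/2}\varphi_N(\zeta(\theta))$ and $\phi_N(\theta)=e^{\theta/2}\varphi_{N-1}(\zeta(\theta))$. Then for $\alpha\in\RR$,
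\[\PP(\tau>e^{2\alpha})=\det(I-L_N)_{L^2(-\infty,\alpha)},\qquad
L_N(\theta,\theta')=\sqrt{\frac N2}\,\frac{\psi_N(\theta)\phi_N(\theta')-\phi_N(\theta)\psi_N(\theta')}{\sinh(\theta'-\theta)}.\]
In particular, for $r>0$ and $0<p<1$, the probability $\PP(\sqrt2\mathcal M_N(p)\le r)$ is given by this determinant with $\zeta(\theta)=r\cosh\theta$ and $\alpha=\frac12\log\frac p{1-p}$.
\end{prop}

\begin{proof}
Let $z\to0$ in \eqref{eq:KM}, once through positive and once through negative values. By monotonicity in $M$ we get
\[\PP(\tau>T)=\det\Big[\delta_{jk}-\int_0^T\xi_j(t)\mathcal H_k(\ell(t),t)\,dt\Big]_{0\le j,k<N},\]
where $\xi_j$ is the coefficient of $z^j$ in $\pi_z$. Write $x_k=\mathcal H_k(\ell(t),t)$ and $y_k=\mathcal H_k(\ell(s),s)$. The last determinant is the Fredholm determinant on $L^2(0,T)$ of the kernel $\sum_{k<N}\xi_k(t)y_k$, and the generating function of the $\mathcal H_k$ gives
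\[\xi_k(t)=\frac{e^{-\ell(t)^2/2t}}{\sqrt{2\pi t^3}}\,\frac{bx_k-ktx_{k-1}}{k!\,t^k}.\]
Put $D_0=0$ and $D_n=(sx_ny_{n-1}-tx_{n-1}y_n)/((n-1)!\,t^{n-1})$. The three-term recurrence and the identity $s\ell(t)-t\ell(s)=b(s-t)$ give
\[D_{k+1}-D_k=(s-t)\,\frac{bx_k-ktx_{k-1}}{k!\,t^k}\,y_k.\]
Thus the sum telescopes, and the kernel equals $(2\pi t^3)^{-1/2}e^{-\ell(t)^2/2t}D_N/(s-t)$. Now set $t=e^{2\theta}$ and $s=e^{2\theta'}$. Then $x_k=(\sqrt\pi\,k!\,t^k)^{1/2}e^{\zeta(\theta)^2/2}\varphi_k(\zeta(\theta))$ and $2\sqrt{st}/(s-t)=1/\sinh(\theta'-\theta)$, so the kernel becomes a conjugate of $L_N$.

Finally, $B_N(s)$ is distributed as $(1-s)$ times the top eigenvalue of $\mathsf H(s/(1-s))$, as a process in $s$. The last claim is therefore the case $b=-\nu=r/\sqrt2$; the determinant is continuous in $r$, so strict and weak inequalities give the same probability.
\end{proof}

\begin{rem}
For $\nu=0$ and $\alpha=0$, the substitution $x=\zeta(\theta)$ turns $L_N$ into the kernel
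\[\sqrt{2N}\,\frac{x\varphi_N(x)\varphi_{N-1}(y)-y\varphi_{N-1}(x)\varphi_N(y)}{x^2-y^2}=2\sum_{0\le k<N,\ N-k\text{ odd}}\varphi_k(x)\varphi_k(y)\]
on $(b/\sqrt2,\infty)$. This is the correlation kernel of the positive eigenvalues of an antisymmetric Gaussian matrix of size $N+1$, so we recover the theorem of \cite{YZ}.
\end{rem}

We turn to the Airy case. For $r\in\RR$ let
\begin{equation}\label{eq:L}
\begin{gathered}
\phi(t)=\Ai(r+t^2),\qquad\psi(t)=\Ai'(r+t^2)+t\Ai(r+t^2),\\
L(s,t)=\frac{\psi(s)\phi(t)-\phi(s)\psi(t)}{s-t}.
\end{gathered}
\end{equation}
The kernel $L$ is real and symmetric. The Airy equation gives
\begin{equation}\label{eq:dr}
(\partial_r+t)\phi=\psi,\qquad(\partial_r-t)\psi=r\phi,\qquad\partial_rL=\psi\otimes\phi+\phi\otimes\psi.
\end{equation}

\begin{prop}\label{prop:time}
For all $\alpha,r\in\RR$ we have $F_\alpha(r)=\det(I-L)_{L^2(-\infty,\alpha)}$.
\end{prop}

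\begin{proof}
Differentiate $K_\alpha$ in $\alpha$ using \eqref{eq:A}, and integrate by parts twice in $z$. The bracket in \eqref{eq:QR} is even in $z$, so the only boundary term is $-2\A_\alpha'(x)\A_{-\alpha}(y)$. Also $K_\alpha(x,y)\to0$ as $\alpha\to-\infty$, by the decay of $\Ai(x+z+\alpha^2)$. Hence
\begin{equation}\label{eq:Kint}
K_\alpha(x,y)=-2\int_{-\infty}^\alpha\A_t'(x)\A_{-t}(y)\,dt.
\end{equation}
(Representations of KPZ kernels as integrals along the initial profile, including the half-flat one, also appear in \cite{Ker}.) Let $\vartheta(t)=\frac23t^3+rt$, and for $x\ge r$ and $t\le\alpha$ define
\[\mathsf S(x,t)=-2e^{-\vartheta(t)}\A_t'(x),\qquad\mathsf T(t,x)=e^{\vartheta(t)}\A_{-t}(x).\]
For $\xi=x-r\ge0$ we have $|t|\xi\le\frac2{3\sqrt3}(\xi+t^2)^{3/2}$. Since $\frac2{3\sqrt3}<\frac23$, both kernels and all their $x$-derivatives are $O(e^{-c(\xi+t^2)^{3/2}})$ for some $c>0$. In particular $\mathsf S$ and $\mathsf T$ are Hilbert--Schmidt, and \eqref{eq:Kint} says that $K_\alpha=\mathsf{ST}$. By \eqref{eq:dr},
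\[\partial_r\big[e^{\vartheta(t)-\vartheta(s)}L(s,t)\big]=2e^{\vartheta(t)-\vartheta(s)}\phi(s)\psi(t)=2\A_{-s}(r)\A_t'(r).\]
Integrating from $r$ to $\infty$ gives $L=\mathsf{TS}$. The result follows from \eqref{eq:QR} and the cyclic property of the determinant.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:BM}}\label{sec:main}

Fix $\alpha$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(-\infty,\alpha)$. Put $\epsilon=e^{-\frac35r^{3/2}}$. As $r\to\infty$, the norms of $\phi$, $\psi$ and their $r$-derivatives are $O(\epsilon)$. By \eqref{eq:dr}, $L$ is smooth in $r$ in trace norm, and the trace norms of $L$ and $\partial_rL$ are $O(\epsilon^2)$.

We have $F_\alpha(r)\ge F_{\rm GOE}(4^{1/3}r)>0$, so $1$ is never an eigenvalue of the self-adjoint operator $L$. By continuity from $r=+\infty$, the operator $I-L$ is positive definite for every $r$. Define
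\[Q=(I-L)^{-1}\phi,\quad P=(I-L)^{-1}\psi,\quad X=1+2\langle\phi,Q\rangle,\quad Y=r+2\langle\psi,P\rangle,\quad w=XY-r,\]
and write $Q_\alpha,P_\alpha$ for the values of $Q,P$ at $t=\alpha$. Positivity of $I-L$ gives $X\ge1$, which is the reason why $u$ and $v$ will have no real poles.

Theorem \ref{thm:main} follows from the next two results, in which primes denote $r$-derivatives. The first comes from the kernel in the time variable and the second from the kernel in the height variable.

\begin{prop}\label{prop:first}
$(\log F_\alpha)''=-w$, $\ Q_\alpha'=XP_\alpha-\alpha Q_\alpha$, and $\ P_\alpha'=YQ_\alpha+\alpha P_\alpha$.
\end{prop}

\begin{prop}\label{prop:second}
$X''=2wX-2Q_\alpha^2$ and $\ Y''=2wY+2P_\alpha^2$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first record the behavior as $r\to\infty$. The norm bounds above give
\[X=1+O(\epsilon^2),\quad X'=2\partial_r\|\phi\|^2+O(\epsilon^4),\quad Y=r+O(\epsilon^2),\quad Y'=1+O(\epsilon^2).\]
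Integrating the last identity in \eqref{eq:dr} gives $\|L(\alpha,\cdot)\|=O(\Ai(r+\alpha^2))$. Hence
\[Q_\alpha=\phi(\alpha)+\langle L(\alpha,\cdot),Q\rangle\sim\Ai(r+\alpha^2),\]
and similarly $P_\alpha=O(\epsilon)$.

By the two propositions, $(XY'-X'Y)'=2XP_\alpha^2+2YQ_\alpha^2=(2P_\alpha Q_\alpha)'$. Evaluating the constant at $+\infty$ we obtain
\begin{equation}\label{eq:wr}
XY'-X'Y=1+2P_\alpha Q_\alpha.
\end{equation}
Now define the smooth real functions
\[v=-\frac{X'}{2X},\qquad u=\frac{Q_\alpha}{\sqrt X},\qquad\tilde u=\sqrt X\,P_\alpha.\]
In these variables, the two propositions and \eqref{eq:wr} give
\begin{align*}
v'&=u^2+2v^2-w,& w'&=2u\tilde u-4v(w+r),\\
u'&=\tilde u+(v-\alpha)u,&\tilde u'&=(w+r)u-(v-\alpha)\tilde u.
\end{align*}
Therefore
\begin{align*}
u''&=\big(w+r+v'+(v-\alpha)^2\big)u=\big(r+u^2+2v^2+(v-\alpha)^2\big)u,\\
v''&=2(v-\alpha)u^2+4v(v'+w+r)=4rv+8v^3+(6v-2\alpha)u^2,
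\end{align*}
which is \eqref{eq:cP2}. Integrating $(\log F_\alpha)''=v'-u^2-2v^2$ twice from $+\infty$ gives \eqref{eq:main}.

The first condition in \eqref{eq:bc} is already proved. For the second, note that
\[v=-2\int_{-\infty}^\alpha(\Ai\Ai')(r+t^2)\,dt+O(\epsilon^4)\]
and that $-2(\Ai\Ai')(x)\sim e^{-\frac43x^{3/2}}/2\pi$. By Laplace's method, the integrand concentrates symmetrically at $t=0$, and its total mass on $\RR$ is asymptotic to
\[(8\pi)^{-1/2}r^{-1/4}e^{-\frac43r^{3/2}}\sim2^{-1/3}\Ai(4^{1/3}r).\]
The fraction of this mass lying in $(-\infty,\alpha)$ tends to $(1+\sgn\alpha)/2$.

It remains to prove uniqueness. Let $E_1=\Ai(r+\alpha^2)$ and $E_2=\Ai(4^{1/3}r)$, so that $E_1''=(r+\alpha^2)E_1$, $E_2''=4rE_2$ and $E_1^2=O(E_2)$. Write the difference of two solutions as $(E_1y_1,E_2y_2)$. Then $y_1,y_2\to0$, and \eqref{eq:cP2} gives
\begin{equation}\label{eq:diff}
|(E_1^2y_1')'|\le CE_1^2e^{-r}(|y_1|+|y_2|),\qquad|(E_2^2y_2')'|\le CE_2^2(|y_1|+e^{-r}|y_2|)
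\end{equation}
for large $r$. Each $E_i^2y_i'$ thus has a limit at $+\infty$, and the limit must be $0$ because $y_i$ is bounded. Since $E_i$ is decreasing, a bound $|(E_i^2y_i')'|\le\kappa E_i^2e^{-r}$ on $[r_0,\infty)$ then integrates to $|y_i|\le\kappa e^{-r}$ there. Let $\mu=\sup_{r\ge r_0}(|y_1|+|y_2|)$. The first bound in \eqref{eq:diff} gives $|y_1|\le C\mu e^{-r}$, and then the second gives $|y_2|\le(C^2+C)\mu e^{-r}$. For large $r_0$ this forces $\mu=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
Let $t$ also denote multiplication by $t$. By \eqref{eq:L} we have $[t,L]=\psi\otimes\phi-\phi\otimes\psi$, so \eqref{eq:dr} gives
\[[\partial_r+t,L]=2\psi\otimes\phi,\qquad[\partial_r-t,L]=2\phi\otimes\psi.\]
Apply $\partial_r+t$ to $Q=\phi+LQ$ and $\partial_r-t$ to $P=\psi+LP$; all the functions involved decay rapidly in $t$. We obtain $(I-L)(\partial_r+t)Q=X\psi$ and $(I-L)(\partial_r-t)P=Y\phi$, that is,
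\[(\partial_r+t)Q=XP,\qquad(\partial_r-t)P=YQ.\]
At $t=\alpha$ these are the stated equations. Moreover $(\log F_\alpha)'=-\tr((I-L)^{-1}\partial_rL)=-2\langle\phi,P\rangle$, and
\[2\langle\phi,P\rangle'=2\langle(\partial_r+t)\phi,P\rangle+2\langle\phi,(\partial_r-t)P\rangle=(Y-r)+Y(X-1)=w.\qedhere\]
\end{proof}

The remaining proofs depend on a general lemma, which is proved at the end of the section. Let $K$ be a smooth kernel on $\RR^2$, and let $f$ and $g$ be smooth row and column vectors of functions on $\RR$. Assume that they decay, together with all their derivatives, faster than any exponential as their arguments go to $+\infty$ while staying bounded below. Suppose that $F(r)=\det(I-K)_{L^2(r,\infty)}>0$ for all $r$, and let $\rho=(I-K)^{-1}$ on $(r,\infty)$. For a smooth function $h$ whose derivatives grow at most polynomially at $+\infty$, put
\begin{gather*}
\hat h(r)=(\rho h)(r),\qquad\Omega_h(r)=\int_r^\infty g(x)(\rho h)(x)\,dx,\\
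\sigma=(\log F)',\qquad\bq=\hat f,\qquad\bp(r)=(\rho^\top g)(r).
\end{gather*}
Finally, let $\D=\partial_x^3-x\partial_x$.

\begin{lem}\label{lem:dress}
\textup{(1)} If $(\partial_x^2-\partial_y^2)K=f(x)g(y)$, then
\[\Omega_h'=-\bp\hat h,\qquad\hat h''+2\sigma'\hat h=\widehat{h''}+\bq\Omega_h.\]
\textup{(2)} If in addition $(\D_x+\D_y-1)K=2f(x)\ba g(y)$, with $\ba$ a constant diagonal matrix, then the first equation in \eqref{eq:sysJ} holds, and
\[\hat h'''+(3\sigma'-r)\hat h'+\tfrac32(\sigma''+\bq\bp)\hat h=\widehat{\D h}+2\bq\ba\Omega_h.\]
\end{lem}

The transposed kernel satisfies the same hypotheses with $(f,g,\ba)$ replaced by $(g^\top,-f^\top,-\ba)$. In the language of integrable systems, the hypothesis in (1) is a symmetry constraint on the KP hierarchy \cite{KSS}, and the one in (2) expresses self-similarity.

\begin{proof}[Proof of Proposition \ref{prop:second}]
By \eqref{eq:A} and \eqref{eq:Kint}, part (1) of the lemma applies to $K_\alpha$ with
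\[f=-2\A_\alpha'=e^{\vartheta(\alpha)}\mathsf S(\cdot,\alpha),\qquad g=\A_{-\alpha}=e^{-\vartheta(\alpha)}\mathsf T(\alpha,\cdot),\]
and $\sigma'=-w$ by Proposition \ref{prop:first}. We have $\rho=I+\mathsf S(I-L)^{-1}\mathsf T$, and hence $\rho\mathsf S=\mathsf S(I-L)^{-1}$ and $\mathsf T\rho=(I-L)^{-1}\mathsf T$. Furthermore
\[\mathsf S(r,\cdot)=-2\psi,\quad\mathsf T(\cdot,r)=\phi,\quad\int_r^\infty\mathsf S(x,\cdot)\,dx=2\phi,\quad\int_r^\infty\mathsf T(\cdot,x)\,x\,dx=-\psi,\]
where the last identity uses $x\A_{-t}=\A_{-t}''+2t\A_{-t}'$. Since $L$ is symmetric, it follows that
\begin{equation}\label{eq:qp}
\bq=-2e^{\vartheta(\alpha)}P_\alpha,\qquad\bp=e^{-\vartheta(\alpha)}Q_\alpha.
\end{equation}
For $h(x)=x$ the same identities give $\hat h=Y$ and $\Omega_h=-e^{-\vartheta(\alpha)}P_\alpha$. The lemma then reads $Y''-2wY=2P_\alpha^2$. They also give $(\rho^\top1)(r)=X$ and $\int_r^\infty\rho f=2e^{\vartheta(\alpha)}Q_\alpha$. The lemma for $K_\alpha^\top$ and $h=1$ therefore reads $X''-2wX=-\bp\int_r^\infty\rho f=-2Q_\alpha^2$.
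\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
Keep the notation of the previous proof and take $h=h_\alpha$, so that $h''=-f$. Put $\eta=\hat h$, $\omega=1-\Omega_h$ and $\vartheta=\vartheta(\alpha)$. After conjugation by $e^{-x}$ the kernel in \eqref{eq:BM} is trace class, and the formula for a rank one perturbation gives $F_\alpha^{\rm BM}=\omega F_\alpha$. By Lemma \ref{lem:dress}(1) and \eqref{eq:qp},
\[\omega'=e^{-\vartheta}Q_\alpha\eta,\qquad\eta''=2w\eta+2e^\vartheta P_\alpha\omega.\]
Since $(e^\vartheta Q_\alpha)'=e^\vartheta XP_\alpha$, we get
\[(X\eta'-X'\eta)'=2e^\vartheta XP_\alpha\omega+2Q_\alpha^2\eta=(2e^\vartheta Q_\alpha\omega)'.\]
As $r\to\infty$ we have $\omega\to1$, $\eta\to1$ and $\eta'\to0$. The constant of integration thus vanishes, and $\eta'=-2v\eta+2e^\vartheta Q_\alpha\omega/X$. Setting $\gamma=e^{-\vartheta}\sqrt X\,\eta$ gives the stated equations and limits. Uniqueness holds because $(\omega,e^\vartheta\gamma)$ solves a linear system whose coefficients are integrable at $+\infty$.
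\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dress}]
Let $R(x,y)$ be the kernel of $\rho K$ and let $\eta=\rho h$, both extended to all arguments by their integral equations. The standard resolvent identities \cite{TW94} are
\[\sigma=R(r,r),\qquad\partial_rR(x,y)=-R(x,r)R(r,y),\qquad\partial_r\eta(x)=-R(x,r)\eta(r).\]
The last one gives $\Omega_h'=-\bp\hat h$. Write $R_{ij}=\partial_x^i\partial_y^jR(r,r)$ and $\eta_i=\partial_x^i\eta(r)$, and define $\bq_i,\bp_i$ in the same way from $\rho f$ and $\rho^\top g$. Then $\eta_0=\hat h$ and
\begin{equation}\label{eq:rules}
R_{ij}'=R_{i+1,j}+R_{i,j+1}-R_{i0}R_{0j},\qquad\eta_i'=\eta_{i+1}-R_{i0}\eta_0.
\end{equation}
In particular $\sigma'=R_{10}+R_{01}-\sigma^2$ and $\hat h'=\eta_1-\sigma\eta_0$.

Apply $\partial_x^2$ to the equation $\eta=h+K\eta$, use the hypothesis of (1), integrate by parts on $(r,\infty)$, and apply $\rho$. With $R_j=\partial_y^jR(\cdot,r)$, the result is
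\begin{equation}\label{eq:d2}
\partial_x^2\eta=\rho h''+(\rho f)\Omega_h-R_1\eta_0+R_0\eta_1.
\end{equation}
By \eqref{eq:rules},
\begin{equation}\label{eq:h2}
\hat h''+2\sigma'\hat h=\eta_2-\sigma\eta_1+R_{01}\eta_0,
\end{equation}
so evaluating \eqref{eq:d2} at $x=r$ proves (1). Taking instead $h=K(\cdot,y)$ in \eqref{eq:d2} and differentiating in $x$ and $y$, we find
\begin{equation}\label{eq:R2}
R_{i+2,j}-R_{i,j+2}=\bq_i\bp_j-R_{i1}R_{0j}+R_{i0}R_{1j}.
\end{equation}
For $i=j=0$ this says that
\[(R_{10}-R_{01})'=R_{20}-R_{02}-\sigma(R_{10}-R_{01})=\bq\bp,\]
and hence $2R_{01}'=\sigma''+2\sigma\sigma'-\bq\bp$.

Under the hypothesis of (2), the same procedure with $\D$ in place of $\partial_x^2$ gives
\begin{equation}\label{eq:d3}
\D\eta=\rho\D h+2(\rho f)\ba\Omega_h+R_2\eta_0-R_1\eta_1+R_0\eta_2-rR_0\eta_0.
\end{equation}
Differentiating \eqref{eq:h2} and using the two identities just obtained yields
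\[\eta_3-\sigma\eta_2+R_{01}\eta_1-R_{02}\eta_0=\hat h'''+3\sigma'\hat h'+\tfrac32(\sigma''+\bq\bp)\hat h.\]
Together with \eqref{eq:d3} at $x=r$, this is the displayed equation in (2).

For the equation for $\sigma$, take $h=K(\cdot,y)$ in \eqref{eq:d3} and set $x=y=r$. This gives
\begin{equation}\label{eq:W}
W-r\sigma'-\sigma=2\bq\ba\bp,\qquad W:=R_{30}+R_{03}-\sigma(R_{20}+R_{02})+R_{10}R_{01}.
\end{equation}
By \eqref{eq:rules},
\begin{align*}
\sigma''&=R_{20}+2R_{11}+R_{02}-3\sigma\sigma'-\sigma^3,\\
\sigma'''&=W+3(R_{21}+R_{12})-3R_{10}R_{01}-3\sigma'^2-3\sigma\sigma''-3\sigma^2\sigma'.
\end{align*}
Subtracting the cases $(1,0)$ and $(0,1)$ of \eqref{eq:R2}, and noting that $\bq_1\bp_0-\bq_0\bp_1=\bq'\bp-\bq\bp'$, we get
\[R_{21}+R_{12}=R_{30}+R_{03}+2\sigma R_{11}-R_{10}^2-R_{01}^2-(\bq'\bp-\bq\bp').\]
Insert this in the formula for $\sigma'''$, eliminate $R_{11}$ with the formula for $\sigma''$, and use $R_{10}+R_{01}=\sigma'+\sigma^2$. The outcome is
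\[\sigma'''+6\sigma'^2+3(\bq'\bp-\bq\bp')=4W.\]
Combined with \eqref{eq:W}, this is the first equation in \eqref{eq:sysJ}.
\end{proof}

\section{Proof of Theorem \ref{thm:J}}\label{sec:J}

Choose $a_0<a_1$ and $a_{m+1}>a_m$. For $0\le i<j\le m+1$, let $\Pi_{ij}(z,z')$ be the transition density from time $a_i$ to time $a_j$ of a Brownian motion with generator $\partial^2$, killed if it lies in $[0,\infty)$ at some time in $J\cap(a_i,a_j)$. Thus $\Pi_{ij}$ is an alternating product of free heat kernels and Dirichlet heat kernels on $(-\infty,0)$. Let
\[\Lambda=e^{(a_{m+1}-a_0)\partial^2}-\Pi_{0,m+1}.\]
The one-point formula for the KPZ fixed point and its variational description \cite[Sec.~4.1 and Thm.~4.18]{MQR}, which extend the formula of \cite{CQR}, state that
\begin{equation}\label{eq:KJ}
F_J(r)=\det(I-K)_{L^2(r,\infty)},\quad K(x,y)=\iint\A_{a_0}(x+z)\Lambda(z,z')\A_{-a_{m+1}}(y+z')\,dz\,dz'.
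\end{equation}

We first show that moving an endpoint of $J$ changes $K$, to first order, by a rank one kernel. For a function $\chi$ on $(-\infty,0)$ put
\[(\beta_j\chi,\beta_j^*\chi)=\begin{cases}(\chi(0^-),\ \chi'(0^-)),&j\text{ odd},\\(-\chi'(0^-),\ \chi(0^-)),&j\text{ even}.\end{cases}\]
For $i<j<k$ we have $\Pi_{ik}(z,z')=\int_{-\infty}^0\Pi_{ij}(z,\xi)\Pi_{jk}(\xi,z')\,d\xi$. The two factors solve the forward and backward heat equations in $(a_j,\xi)$. The second vanishes at $\xi=0$ if $j$ is odd, and the first does if $j$ is even. Green's identity therefore gives
\begin{equation}\label{eq:green}
\partial_{a_j}\Pi_{ik}(z,z')=-\beta_j\Pi_{ij}(z,\cdot)\;\beta_j^*\Pi_{jk}(\cdot,z').
\end{equation}
For $1\le j\le m$ define
\[f_j(x)=\int\A_{a_0}(x+z)\,\beta_j\Pi_{0j}(z,\cdot)\,dz,\qquad g_j(y)=\int\beta_j^*\Pi_{j,m+1}(\cdot,z')\,\A_{-a_{m+1}}(y+z')\,dz'.\]
We regard $f$ as a row vector and $g$ as a column vector. Since $e^{s\partial^2}\A_t=\A_{t+s}$ for $s>0$, none of $K,f,g$ depends on $a_0$ or $a_{m+1}$.

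For $1\le j<k\le m$, let $c_{jk}$ be the number obtained from $\Pi_{jk}$ by applying $\beta_j^*$ in the first variable and $\beta_k$ in the second. Let $d_j=1$ for odd $j$ and $d_j=2$ for even $j$. Let $\Gamma_\infty$ be the upper triangular matrix with diagonal entries $d_j$ and with $(j,k)$ entry $2(a_k-a_j)c_{jk}$ for $j<k$. The boundary conditions in Theorem \ref{thm:J} are that, as $r\to\infty$,
\begin{equation}\label{eq:bcJ}
\sigma-K(r,r),\quad\bq-f,\quad\bp-g,\quad\Gamma-\Gamma_\infty-2\Big[\ba,\int_r^\infty gf\Big]\quad\text{are}\quad O\big(e^{-\frac32r^{3/2}}\big),
\end{equation}
and that the same holds for the first two derivatives of the first three expressions.

\begin{prop}\label{prop:J}
Let $\mathsf e(x)=Ce^{Cx-\frac23x^{3/2}}$. For $x,y\ge0$, each derivative of $K$ is bounded by $\mathsf e(x)\mathsf e(y)$, and each derivative of $f$ and $g$ by $\mathsf e(x)$, with $C$ depending on $J$ and on the order. Both hypotheses of Lemma \ref{lem:dress} hold, and
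\begin{equation}\label{eq:fg}
\D f-2f''\ba=f\Gamma_\infty,\qquad\D g+2\ba g''=(3I-\Gamma_\infty)g.
\end{equation}
\end{prop}

\begin{proof}
Write $z_\pm=\max\{\pm z,0\}$. Comparison with the free heat kernel and the reflection principle give
\[0\le\Lambda(z,z')\le Ce^{-c(z_-^2+(z'_-)^2)}.\]
The same comparison shows that $\beta_j\Pi_{0j}(z,\cdot)$ and $\beta_j^*\Pi_{j,m+1}(\cdot,z)$, as well as their derivatives in the $a_k$, are $O(e^{-cz^2})$, locally uniformly in the $a_k$. For fixed $t$, each derivative of $\A_t$ is $O(e^{C|x|-\frac23x_+^{3/2}})$. Finally, for $x\ge0$,
\[\tfrac23(x+z)_+^{3/2}\ge\tfrac23x^{3/2}+\tfrac23z_+^{3/2}-\sqrt x\,z_-.\]
Integrating in $z$ and $z'$ gives the stated bounds. These estimates also justify the differentiations below.

By \eqref{eq:green} we have $\partial_{a_j}K=f_j\otimes g_j$, and for $j<k$,
\begin{equation}\label{eq:da}
\partial_{a_j}f_k=-c_{jk}f_j,\qquad\partial_{a_k}g_j=-c_{jk}g_k,\qquad\partial_{a_k}f_j=\partial_{a_j}g_k=0.
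\end{equation}
Let $\mathcal T=\sum_{j=1}^m\partial_{a_j}$ and $\mathcal E=2\sum_{j=1}^ma_j\partial_{a_j}$. The kernels $\Pi_{ij}$ do not change when all the times are translated together, so \eqref{eq:A} gives
\[\mathcal TK=(\partial_x^2-\partial_y^2)K,\qquad\mathcal Tf=f'',\qquad\mathcal Tg=-g''.\]
When times are multiplied by $\lambda^2$ and positions by $\lambda$, the kernels $\Pi_{ij}$ are multiplied by $\lambda^{-1}$. By \eqref{eq:A} again,
\[\partial_\lambda\A_{\lambda^2t}(x+\lambda z)\big|_{\lambda=1}=(\D_x-1)\A_t(x+z).\]
Counting the powers of $\lambda$ coming from the integration variables and from $\beta_j,\beta_j^*$, we obtain
\[\mathcal EK=(\D_x+\D_y-1)K,\qquad\mathcal Ef_j=(\D-d_j)f_j,\qquad\mathcal Eg_j=(\D-3+d_j)g_j.\]
Since $\mathcal TK=f(x)g(y)$ and $\mathcal EK=2f(x)\ba g(y)$, the two identities for $K$ are the hypotheses of the lemma. Applying $\mathcal E-2a_j\mathcal T$ to $f_j$ and $g_j$ and using \eqref{eq:da} gives \eqref{eq:fg}.
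\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:J}]
We have $F_J\ge F_\RR>0$, so Lemma \ref{lem:dress} applies to \eqref{eq:KJ}. Take $\sigma,\bq,\bp$ as in the lemma and put $\Gamma=\Gamma_\infty+2[\ba,\Omega_f]$. These functions are smooth on $\RR$, and $F_J(r)=\exp(-\int_r^\infty\sigma)$.

The first equation in \eqref{eq:sysJ} is part of the lemma, and the fourth follows from $\Omega_f'=-\bp\bq$. For the second, take $h=f$ in both parts of the lemma. Multiply the second order identity on the right by $2\ba$ and subtract it from the third order one. By \eqref{eq:fg}, the right hand side of the result is
\[\bq\Gamma_\infty+2\bq\ba\Omega_f-2\bq\Omega_f\ba=\bq\Gamma.\]
The third equation is the second one for $K^\top$, for which $(\bq,\bp,\ba,\Gamma)$ becomes $(\bp^\top,-\bq^\top,-\ba,3I-\Gamma^\top)$.

For large $r$, the Neumann series for $\rho$, the rules \eqref{eq:rules} and Proposition \ref{prop:J} show that all the errors in \eqref{eq:bcJ}, and their derivatives, are $O(\mathsf e(r)^3)$. This is at most of order $e^{Cr-2r^{3/2}}$, so \eqref{eq:bcJ} holds.

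For uniqueness, consider two solutions satisfying \eqref{eq:bcJ}, and let $\delta$ denote differences between them. Associate to $y=\delta\sigma$ the vector $(y,2\sqrt r\,y',y'')$, and to each entry $y$ of $\delta\bq$ or $\delta\bp$ the vector $(y,\sqrt r\,y',y'')$. Let $V(r)$ collect all these vectors together with $\delta\Gamma$. For large $r$, the only terms with unbounded coefficients in the equations for the differences are $4r\,\delta\sigma'$, $r\,\delta\bq'$ and $r\,\delta\bp'$. In the Euclidean norm this gives
\[|V'|\le(2\sqrt r+C)|V|.\]
By Gr\"onwall's inequality, either $V\equiv0$ or $|V(r)|\ge ce^{-\frac43r^{3/2}-Cr}$ for large $r$ and some $c>0$. The second alternative contradicts \eqref{eq:bcJ}, since $\frac43<\frac32$.
\end{proof}

\end{document}
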